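# The Limits of Threshold Rules in Locally Correlated Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gori and Khounsari [2026] prove that search with fixed local protocols is indexable on landscapes with stationary independent increments, and they derive threshold rules for R&D when the landscape is Brownian. We study how far these rules extend. Fix any discount factor, research cost, and symmetric sampling protocol that is scale-free and ignores payoffs. Among finite-mean Lévy landscapes whose increments are unbounded above and below, exactly two families have the property that a better parent technology never discourages recombination: Brownian motion and the Poisson walk with jumps $\pm h$, each with drift. On every other such landscape there are short gaps, of length $\ell$, in which a worse parent multiplies the research cost the firm will bear by a factor of order at least $1/\ell$. The effect of distance is also fragile. If any nonzero finite-mean compound Poisson process is added to a Brownian landscape, some worthwhile project ceases to be worthwhile when its parents are four times as far apart.

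## 1 Introduction

This paper asks which payoff landscapes make optimal R&D follow threshold rules. In the model of Gori and Khounsari [2026], henceforth GK, a firm can push a technological frontier, launch a known product, or recombine two known technologies by sampling between them. Their index theorem requires only stationary independent increments, fixed local protocols, and integrability. Their R&D predictions are proved for Brownian motion. These predictions rest on two properties: a recombination project becomes more attractive when either parent is more profitable, and when the parents are farther apart. Since the index theorem allows jumps, one might expect the predictions to allow them too.

Our main result shows that the first property extends to only one further family. We consider all finite-mean Lévy landscapes whose increments are unbounded in both directions. A *reversal* occurs when a project is worth undertaking with a worse parent, but not with a better one. Theorem 1 shows that reversals are absent exactly for Brownian motion and for the Poisson walk with jumps $\pm h$, each with drift. The second is the continuous-domain counterpart of the simple random walk in GK's career application. The characterization holds separately for each discount factor, each cost, and each recombination protocol allowed in GK's R&D model.

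The reason is that bad news can conceal a peak. Two nearby parents of similar quality can have a better product between them only if the landscape both rises and falls. When one parent is much worse, the fall is already known to have occurred, and only the rise remains in doubt. In a gap of length $\ell$, this can improve the odds of a peak by a factor of order $1/\ell$. The main difficulty arises when the landscape cannot jump upward. Peaks are then extremely rare, and one sample need not reveal them. We show that bisecting toward the fall captures enough of their value.

Our second result concerns distance. Theorem 2 shows that adding any nonzero finite-mean compound Poisson process to Brownian motion overturns the second property, however small or rare the jumps. Across a short gap, a given payoff difference suggests a jump, with flat terrain beside the better parent. Across a longer gap, the same difference suggests a steep continuous slope, which offers little chance of improvement.

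The general constructions use short gaps and a small effective cost of research. Like GK's propositions, they describe decisions at given states, which need not lie on the optimal path. A separate example shows that on the optimal path the firm can alternate between quitting and recombining arbitrarily many times as its first discovery gets worse.

### 1.1 Literature review

Brownian landscapes were introduced by Jovanovic and Rob [1990] and developed by Callander [2011], Garfagnini and Strulovici [2016], Urgun and Yariv [2025], and Wong [2025]. The closest paper is GK. We take from it the model, the index theorem, and the Brownian comparative statics. Our break-even cost adapts the productivity ratio that they use for the initial frontier decision. Lévy processes also appear as bandit arms in Kaspi and Mandelbaum [1995] and Noba et al. [2026]. Those arms evolve forward in time, whereas a gap is conditioned on both endpoints.

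The positive half of Theorem 1 uses the familiar link between log-concavity and monotone inference [Efron, 1965, Milgrom, 1981]. The two exceptional families recall Karlin and McGregor [1959], who connect total positivity with continuous or nearest-neighbor paths. That extreme observations can reverse Bayesian inferences is also known [O'Hagan, 1979]. These results do not give our converse, because a failure of likelihood-ratio ordering need not affect behavior. Gamma landscapes, for instance, have short increments that are not log-concave and yet have no reversals (Remark 1). To our knowledge, Theorems 1 and 2 are the first converses to GK's R&D results.

## 2 R&D on a Lévy Landscape

### 2.1 Search Environment

The product at $x\ge0$ has flow profitability $\bar y_0+X_x$.

**Assumption 1.** *$X$ is a Lévy process with $\mathbb E|X_1|<\infty$.*

We write $\sigma$ for its Gaussian coefficient and $\nu$ for its Lévy measure on $\mathbb R\setminus\{0\}$. The landscape is *two-sided* if $X_1$ is unbounded above and below. This includes every landscape with $\sigma>0$ or with jumps of both signs.

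In each period the firm either operates a known product and receives its profitability, or pays $c>0$ for an experiment. The discount factor is $\delta\in(0,1)$. A frontier experiment develops a product at a random distance, with finite-mean law $G$, beyond the rightmost known product. A recombination experiment develops a product inside a gap between adjacent known products, which we call its *parents*. We retain GK's protocol.

**Assumption 2.** *An experiment in $(x_L,x_R)$ develops the product at $x_L+U(x_R-x_L)$. The draws $U$ are independent of each other and of $X$, with a common law $F$ on $(0,1)$ that is symmetric about $1/2$.*

Both assumptions are maintained throughout. Statements conditional on $X_\ell=s$ are understood for almost every $s$.

### 2.2 Indices and Break-Even Costs

Consider a gap of length $\ell$ with parent payoffs $y_L,y_R$. A *plan* $\pi$ experiments in the gap at date $0$. At each later date it experiments in a descendant gap or operates a product found inside the gap, until it retires at a stopping time $\tau\in\{1,2,\dots,\infty\}$. Let $\chi_n$ indicate operation at date $n$, and let $Y_n$ be the profitability of the product operated. The gap index is

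$$
I(\ell,y_L,y_R)=\sup_\pi\frac{\mathbb E\sum_{n<\tau}\delta^n\big(\chi_nY_n-(1-\chi_n)c\big)}{\mathbb E\sum_{n<\tau}\delta^n}.
$$

The frontier index is defined in the same way, and a known product has index equal to its profitability. By GK's Theorem 1, selecting an opportunity of maximal index is optimal.

For Brownian $X$, GK's Lemma 10 shows that $I$ is increasing in $y_L$ and $y_R$ and nondecreasing in $\ell$. Their Proposition 1 then describes the decision after a frontier discovery. By part (ii), the firm returns to its earlier portfolio exactly when the discovery's profitability is below a threshold. By part (iv), once the new gap is long enough for recombination to be optimal, recombination remains optimal at all greater lengths.

Let $\rho$ be the index of the firm's best alternative. Define

$$
P_\pi=\mathbb E\sum_{n<\tau}\delta^n\chi_n(Y_n-\rho),\qquad Q_\pi=\mathbb E\sum_{n<\tau}\delta^n(1-\chi_n),
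$$

and the *break-even cost*

$$
K(\ell,y_L,y_R;\rho)=\sup_\pi P_\pi/Q_\pi .
$$

This quantity does not depend on $c$. It is unchanged when a constant is added to $y_L$, $y_R$, and $\rho$. The same ratio for a frontier with payoff $y$ is denoted by $K^F(\rho-y)$.

**Lemma 1.** *$I(\ell,y_L,y_R)-\rho$ has the same sign as $K(\ell,y_L,y_R;\rho)-(c+\rho)$. The same holds for the frontier index and $K^F$.*

A period of research has effective cost $c+\rho$, its direct cost plus the forgone alternative. Thus $K$ is the highest effective cost that the project can bear.

Reading a gap from right to left turns a bridge of $X$ into a bridge of $-X$. Since $F$ is symmetric,

$$
K_X(\ell,y_L,y_R;\rho)=K_{-X}(\ell,y_R,y_L;\rho). \tag{1}
$$

## 3 Profitability and the Failure of Thresholds

### 3.1 An Example

Let $X_x=-x/2+N^+_x-2N^-_x$, where $N^+$ and $N^-$ are independent Poisson processes of rate $\eta$. Set $\bar y_0=0$. Frontier steps have length one, and gaps are sampled at their midpoints.

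**Proposition 1.** *Fix $\delta\in(0,1)$ and $J\in\mathbb N$. For every sufficiently small $\eta$, there is a cost $c>0$ at which the index policy behaves as follows. It starts with a frontier experiment. After discovering profitability $-\frac12-j$, with $j\in\{0,\dots,J\}$, it recombines if $j$ is odd and launches the initial product if $j$ is even.*

An even shortfall is almost certainly due to downward jumps alone. An odd shortfall proves that an upward jump occurred, and that jump may have come first. Hence no fixed number of thresholds describes optimal R&D on all the landscapes covered by the index theorem.

### 3.2 Landscapes without Reversals

The parents of a gap remain available to the firm. Only comparisons with $\rho\ge\max\{y_L,y_R\}$ can therefore affect behavior, and our definition is restricted to these.

**Definition 1.** A *right reversal* consists of $\ell>0$, numbers $y\le\rho$ with $\rho>-c$, and Borel sets $A_-,A_+\subset(-\infty,\rho-y]$ such that:

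(i) $X_\ell$ lies in each set with positive probability;

(ii) every point of $A_-$ is below every point of $A_+$;

(iii) $I(\ell,y,y+s)>\rho$ for $s\in A_-$, and $I(\ell,y,y+s)<\rho$ for $s\in A_+$.

A *left reversal* is defined likewise, with $-X_\ell$ and $I(\ell,y+s,y)$.

By (1), a left reversal for $X$ is a right reversal for $-X$.

**Theorem 1.** *Fix $\delta\in(0,1)$, $c>0$, and $F$. Under Assumptions 1 and 2, a two-sided landscape has no left or right reversal if and only if it has one of the following forms:*

*(a) $X_x=\mu x+\sigma W_x$, where $W$ is a standard Brownian motion and $\sigma>0$;*

*(b) $X_x=\mu x+h(N_x^+-N_x^-)$, where $h>0$ and $N^\pm$ are independent Poisson processes with positive rates.*

*For any other two-sided landscape, after replacing $X$ by $-X$ if necessary, there are constants $\varepsilon,C>0$ with the following property. For every sufficiently small $\ell$, there exist $\kappa>0$ and Borel sets $A_-\subset(-\infty,-\varepsilon]$ and $A_+\subset(-\varepsilon,\varepsilon]$ such that*

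$$
\mathbb P(X_\ell\in A_-)>0,\qquad \mathbb P(X_\ell\in A_+)\ge\tfrac12,
$$

$$
K(\ell,0,s;2\varepsilon)>\kappa\ \text{ on }A_-,\qquad K(\ell,0,s;2\varepsilon)\le C\ell\kappa\ \text{ on }A_+. \tag{2}
$$

The inequalities in (2) show that the failure is large in relative terms. As the gap shrinks, some bad discoveries justify an unboundedly greater research cost than a typical, better discovery does.

On landscapes (a) and (b), the proof shows that $K$ is nondecreasing in each parent. After a frontier discovery, the outcomes that send the firm back to its portfolio then form a lower set. Those that induce entry with the new product form an upper set, because $K(\ell,y,y';y')=K(\ell,y-y',0;0)$ is nonincreasing in $y'$. GK's ordering of decisions by profitability thus carries over to (b).

**Remark 1.** Two-sidedness cannot be dropped. A positive drift minus a gamma process has increments that are bounded above, and it has no reversals (Lemma 3). We do not classify the landscapes that fail to be two-sided.

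## 4 Technological Distance

We now hold both parents' payoffs fixed and vary the distance between them.

**Theorem 2.** *Let $X$ be the sum of a Brownian motion with drift, with $\sigma>0$, and an independent nonzero compound Poisson process with finite mean. Fix $\delta\in(0,1)$ and $F$ satisfying Assumption 2. For every $M>1$, there are $\ell>0$ and $y_L,y_R$ such that, with $\rho=\max\{y_L,y_R\}$,*

$$
K(\ell,y_L,y_R;\rho)>M\,K(4\ell,y_L,y_R;\rho).
$$

*The inequality holds on an open set of parent payoffs. Consequently, for every $c>0$ there are $\ell,y_L,y_R$ with*

$$
I(\ell,y_L,y_R)>\max\{y_L,y_R\}>I(4\ell,y_L,y_R).
$$

Together with GK's Lemma 10, this gives a second characterization. Among finite-mean landscapes with $\sigma>0$ and finite $\nu$, distance always encourages recombination if and only if $\nu=0$. We make no claim about distance when $\sigma=0$ or $\nu$ is infinite.

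Both theorems translate into statements about the decision that follows a frontier discovery.

**Corollary 1.** *If $X$ has a right reversal, the conclusion of GK's Proposition 1(ii) fails for every $G$ with sufficiently small mean. If $X$ is as in Theorem 2, the same is true of their Proposition 1(iv).*

## Appendix A Break-Even Costs

The letters $C$ and $\gamma$ denote positive constants that may change between lines. They can depend on the landscape, $\delta$, $F$, and $\varepsilon$, but not on $\ell$.

We use the Lévy–Itô decomposition and the strong Markov property [Sato, 1999]. If the jumps of $X$ are bounded, Doob's inequality gives $\mathbb E\sup_{[0,t]}|X|^2\le Ct$ for $t\le1$. In general, jumps larger than one in absolute value occur at a finite rate and have finite mean. Separating them gives, for fixed $\varepsilon>0$ and $t\le1$,

$$
\mathbb P\Big(\sup_{[0,t]}|X|\ge\varepsilon\Big)\le Ct,\qquad \mathbb E\Big(\sup_{[0,t]}X-\varepsilon\Big)^+\le Ct. \tag{3}
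$$

It also gives, for all $t$,

$$
\mathbb E\sup_{[0,t]}|X|\le C(\sqrt t+t). \tag{4}
$$

By (4), expected absolute payoffs grow at most linearly over time, uniformly over policies. This verifies the integrability hypothesis of GK's index theorem at almost every state.

*Proof of Lemma 1.* Let $D_\pi=\mathbb E\sum_{n<\tau}\delta^n$. The average payoff of $\pi$, minus $\rho$, equals

$$
\frac{Q_\pi}{D_\pi}\Big(\frac{P_\pi}{Q_\pi}-(c+\rho)\Big).
$$

Since $1\le Q_\pi\le D_\pi\le(1-\delta)^{-1}$, the first factor lies in $[1-\delta,1]$. Taking suprema preserves the sign. □

### A.1 The Tree of Experiments

Set $y_L=0$ and draw all the protocol variables in advance. This produces an infinite binary tree that is independent of $X$. Node $v$ splits an interval $(L_v,R_v)$ at $x_v=L_v+U_v(R_v-L_v)$. Its depth is $d_v$, and the root has depth one. For $x\in[0,\ell]$, define

$$
Z_x=\sum_{n\ge1}\delta^n\max_{v:\ d_v\le n,\ x_v\le x}(X_{x_v}-\rho)^+,
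$$

where an empty maximum is zero. A product of depth $d$ cannot be operated before date $d$, and $Q_\pi\ge1$. Hence

$$
K(\ell,0,s;\rho)\le\mathbb E[Z_\ell\mid X_\ell=s]\le\frac{\mathbb E\big[(\sup_{[0,\ell]}X-\rho)^+\mid X_\ell=s\big]}{1-\delta}. \tag{5}
$$

Conversely, if the realized gain $\Gamma=\sum_{n<\tau}\delta^n\chi_n(Y_n-\rho)$ of a plan is nonnegative, then

$$
K(\ell,0,s;\rho)\ge(1-\delta)\,\mathbb E[\Gamma\mid X_\ell=s]. \tag{6}
$$

The *one-shot plan* experiments once, operates the product for one period if it exceeds $\rho$, and retires. Its gain is $\Gamma=\delta(X_{U\ell}-\rho)^+$.

**Lemma 2.** *If $\rho=2\varepsilon$ and $\ell\le1$, then*

$$
\mathbb E[Z_\ell;\,X_\ell\le\varepsilon]\le C\int_0^\ell\mathbb E Z_x\,dx\le C\ell^2 .
$$

*Proof.* Condition on the tree and fix $n$. The $n$th term of $Z_x$ is a nondecreasing step function of $x$. Its increment $\Delta_v$ at $x_v$ depends only on the path up to $x_v$, and it is positive only if $X_{x_v}>2\varepsilon$. In that case, (3) bounds the conditional probability of $X_\ell\le\varepsilon$ by $C(\ell-x_v)$. The sum $\sum_v\Delta_v(\ell-x_v)$ is the integral of the step function over $[0,\ell]$. Taking expectations and summing over $n$ gives the first inequality. The second follows from (3). □

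### A.2 Monotone Break-Even Costs

**Lemma 3.** *On landscapes (a) and (b), and on a drift $\mu x$ minus a standard gamma process, $K$ is nondecreasing in each parent payoff over its feasible values.*

*Proof.* We first check that the payoff at relative position $u$ is stochastically nondecreasing in both parents.

In (a), it is normal with mean $(1-u)y_L+uy_R$ and a variance that does not depend on the parents.

In the gamma case, it equals $(1-D)y_L+Dy_R+\mu\ell(u-D)$, where $D$ has the $\mathrm{Beta}(u\ell,(1-u)\ell)$ law.

In (b), the two gaps being compared share a parent. All their payoffs can therefore be written as $y^*+\mu x+hk$, with a common $y^*$ and integer $k$. If the parents have integer coordinates $i$ and $j$, the interior coordinate $k$ has probability proportional to $p(k-i)\,p'(j-k)$. Each of $p,p'$ is the convolution of a Poisson law with a reflected Poisson law, and so is positive and log-concave. Raising $i$ or $j$ by one multiplies the weights by a nondecreasing function of $k$. This gives the stochastic ordering.

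Now fix $\rho$ and $\kappa\ge0$. A state of the single-gap problem is a finite list of locations and feasible payoffs. Let $V_n$ be its optimal value over $n$ periods when experiments yield $-\kappa$, operating a product $y$ yields $y-\rho$, and retirement yields zero.

We claim that, for fixed locations, $V_n$ is nondecreasing in the payoff vector. This holds for $V_0=0$. For the induction step, take the same action at two ordered states. Operation gives ordered rewards and leaves the states unchanged. An experiment can be coupled so that it uses the same location and gives ordered payoffs. This proves the claim.

In all three cases the supremum of the absolute bridge has finite mean, so finite-horizon values converge to infinite-horizon values. Applying the coupling also to the compulsory first experiment shows that $\sup_\pi(P_\pi-\kappa Q_\pi)$ is nondecreasing in the parents. This supremum is positive exactly when $K>\kappa$. □

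## Appendix B Profitability

### B.1 Proof of Proposition 1

The one-shot plan at the frontier gives $K^F(0)\ge\delta\eta e^{-2\eta}/2$. Every product available at date $n$ lies in $[0,n]$, so its payoff relative to the initial frontier is at most $N_n^+$. Hence $K^F(0)\le\eta\sum_nn\delta^n$, and $K^F(0)$ is of exact order $\eta$.

For $d\ge1/2$ and every real $Y$, we have $Y-d\le Y/2+(Y-1)^+/2$. Therefore

$$
K^F(d)\le\tfrac12K^F(0)+\tfrac12\sum_n\delta^n\,\mathbb E(N_n^+-1)^+=\tfrac12K^F(0)+O(\eta^2).
$$

Set $c=\frac34K^F(0)$. By Lemma 1, the firm starts with a frontier experiment. For small $\eta$, after any discovery $-\frac12-j$, the new frontier and the new product both have negative indices. The firm thus compares the gap with the initial product, whose index is $\rho=0$.

The discovery reveals that $2N_1^--N_1^+=j$. Any solution other than the one with the fewest jumps has at least three more jumps.

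If $j$ is even, the smallest solution has $N^+_1=0$. The conditional mean of $N_1^+$ is then $O(\eta^3)$, and (5) gives $K=O(\eta^3)<c$.

If $j$ is odd, then with conditional probability tending to one there are one upward jump and $(j+1)/2$ downward jumps. Given this, with probability $2^{-(j+3)/2}$ only the upward jump precedes the midpoint, whose payoff is then $3/4$. By (6), $K$ stays bounded away from zero as $\eta\to0$, so $K>c$.

There are finitely many values of $j$, so one bound on $\eta$ serves for all of them. □

### B.2 Proof of Theorem 1

Lemmas 1 and 3 show that (a) and (b) have no reversals. Let $X$ be any other two-sided landscape. Then $\nu\ne0$. After replacing $X$ by $-X$ if necessary, one of three cases applies:

1. The support of $\nu$ contains $z_+$ and $-z_-$ with $0<z_+<z_-$.
2. The support of $\nu$ is $\{-h,h\}$, and $\sigma>0$.
3. There are no upward jumps.

Indeed, if jumps of both signs occur and Case 1 fails for both $X$ and $-X$, then all jumps have the same absolute size. Since $X$ is not of form (b), we have $\sigma>0$. In Case 3, $X$ has unbounded variation. Otherwise it would be a drift minus an increasing process, and $X_1$ would be bounded above.

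In each case we choose $\varepsilon$, set $\rho=2\varepsilon$, and take $\ell$ small.

*Step 1: reduction to two averages.*

It suffices to find $\kappa>0$, a plan with gain $\Gamma\ge0$, and a Borel set $B\subset(-\infty,-\varepsilon]$ with $\mathbb P(X_\ell\in B)>0$, such that

$$
(1-\delta)\,\mathbb E[\Gamma\mid X_\ell\in B]\ge2\kappa,\qquad \mathbb E[Z_\ell;\,X_\ell\le\varepsilon]\le C\ell\kappa. \tag{7}
$$

To see this, let $A_-$ be the part of $B$ on which the right side of (6) exceeds $\kappa$. It has positive probability. Let $A_+$ be the part of $(-\varepsilon,\varepsilon]$ on which $\mathbb E[Z_\ell\mid X_\ell=s]\le4C\ell\kappa$. By Markov's inequality and (3), it has probability at least $3/4-O(\ell)$. Now (5) and (6) give (2).

Finally, translate all payoffs so that $c+\rho=\kappa$. For small $\ell$, Lemma 1 turns (2) into a right reversal.

*Step 2: jumps of unequal sizes.*

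In Case 1, let $\varepsilon=\min\{z_+,\,z_--z_+\}/6$ and $B=(-\infty,-\varepsilon]$. Separate from $X$ the jumps within $\varepsilon$ of $z_+$ and those within $\varepsilon$ of $-z_-$. Each kind has a finite positive rate.

Consider the event that $[0,\ell]$ contains exactly one jump of each kind, the upward one before $U\ell$ and the downward one after it, while the remaining process stays within $\varepsilon$ of zero. By independence and (3), its probability is at least $\gamma\ell^2$. On this event,

$$
X_{U\ell}\ge z_+-2\varepsilon\ge\rho+2\varepsilon,\qquad X_\ell\le z_+-z_-+3\varepsilon\le-\varepsilon.
$$

Since $\mathbb P(X_\ell\in B)\le C\ell$, the one-shot plan satisfies the first part of (7) with $\kappa=\gamma\ell$. Lemma 2 gives the second part.

*Step 3: equal jumps with a Brownian component.*

In Case 2, let $\varepsilon=h/20$ and $B=[-0.7h,-0.6h]$. Given $X_\ell=s\in B$, the probability of exactly one downward jump and no upward jump tends to one as $\ell\to0$, uniformly in $s$. Other configurations with total $-h$ have relative weight $O(\ell^2)$. Configurations with any other total require a continuous displacement of at least $0.6h$ in absolute value, rather than at most $0.4h$. Their combined relative weight is exponentially small in $1/\ell$.

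Given this single jump and $U$, the jump falls after $U\ell$ with probability $1-U$. In that event $X_{U\ell}$ has mean $U(s+h)\ge0.3hU$. By Jensen's inequality,

$$
\mathbb E[(X_{U\ell}-\rho)^+\mid X_\ell=s]\ge(1-o(1))\,h\,\mathbb E\big[(1-U)(0.3U-0.1)^+\big].
$$

The last expectation is positive because $\mathbb P(U\ge1/2)\ge1/2$. The one-shot plan and Lemma 2 again give (7) with $\kappa=\gamma\ell$.

*Step 4: small-scale estimates without upward jumps.*

The remaining steps treat Case 3. Choose $\varepsilon$ with $\lambda=\nu((-\infty,-5\varepsilon])>0$. Write $X=X^0+H$, where $H$ collects the jumps in $(-\infty,-5\varepsilon]$. The process $X^0$ is independent of $H$. It has bounded jumps, no upward jumps, and unbounded variation. Define

$$
m(t)=\mathbb E\sup_{[0,t]}X^0,\qquad f(t)=\mathbb E\Big[(X_t^0)^+;\ \sup_{[0,t]}|X^0|<\varepsilon\Big].
$$

We claim that, for all small $t$ and all $\theta\in(0,1]$,

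$$
m(\theta t)\ge\tfrac\theta2\,m(t),\qquad f(t)\ge\tfrac15\,m(t). \tag{8}
$$

The first inequality holds because $m$ is nondecreasing and subadditive.

For the second, let $\widetilde X_t=X_t^0-\mathbb EX_t^0$ and $\varphi(t)=\mathbb E\widetilde X_t^+=\frac12\mathbb E|\widetilde X_t|$. The variation of $\widetilde X$ along the uniform $n$-interval partition of $[0,1]$ tends to infinity almost surely. Fatou's lemma gives $n\varphi(1/n)\to\infty$. Since $\varphi$ is nondecreasing, $\varphi(t)/t\to\infty$ as $t\to0$.

Let $\widetilde X'$ be an independent copy of $\widetilde X$. Jensen's inequality and Lévy's maximal inequality for symmetric processes give

$$
\mathbb E\sup_{[0,t]}\widetilde X\le\mathbb E\sup_{[0,t]}(\widetilde X-\widetilde X')\le2\,\mathbb E(\widetilde X_t-\widetilde X_t')^+\le4\varphi(t).
$$

Thus $m(t)\le4\varphi(t)+Ct$. On the other hand,

$$
f(t)\ge\mathbb E(X_t^0)^+-\varepsilon^{-1}\,\mathbb E\sup_{[0,t]}|X^0|^2\ge\varphi(t)-Ct.
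$$

This proves (8).

*Step 5: the value of a gap with similar parents.*

Let $T=\inf\{x:X_x^0>\rho\}$. Since there are no upward jumps, $X_T^0=\rho$ when $T<\infty$. Let $d(t,x)$ be the least depth of a node located in $(t,x]$, with $d(t,x)=\infty$ if there is none. Define

$$
\Phi(t)=\mathbb E\int_t^\ell\delta^{d(t,x)}\,m(x-t)\,dx\quad\text{for }t<\ell,
$$

and $\Phi(t)=0$ otherwise. The function $\Phi$ is nonincreasing.

We have $\mathbb E\Phi(T)>0$. Two-sidedness makes $X_t$, and hence $X_t^0\ge X_t$, unbounded above for every $t>0$. Thus $\mathbb P(T<\ell)>0$ and $m>0$. Moreover, the nodes on the rightmost branch of the tree converge to $\ell$, so $\Phi(t)>0$ for $t<\ell$.

Because $X\le X^0$, only nodes in $(T,x]$ contribute to $Z_x$. Hence $Z_x=0$ for $x\le T$, and for $x>T$,

$$
Z_x\le\frac{\delta^{d(T,x)}}{1-\delta}\Big(\sup_{[T,x]}X^0-\rho\Big).
$$

Lemma 2 and the strong Markov property at $T$ yield

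$$
\mathbb E[Z_\ell;\,X_\ell\le\varepsilon]\le C\,\mathbb E\Phi(T). \tag{9}
$$

We record two further facts about $\Phi$. Let $\mathcal V(t)=\{v:L_v\le t<x_v\}$. These are the nodes at which the branch leading to $t$ turns left, so their intervals $(x_v,R_v)$ are disjoint. If $v$ is a shallowest node in $(t,x]$, then $L_v\le t$ and $x\le R_v$. It follows that

$$
\Phi(t)\le\mathbb E\sum_{v\in\mathcal V(t)}\delta^{d_v}(R_v-x_v)\,m(R_v-t). \tag{10}
$$

Next let $T_-=\inf\{x:X_x^0\le-\varepsilon\}$. On $\{T_-<T\}$, the process must rise by more than $\rho$ after $T_-$. Hence $T\ge T'$, where $T'$ is a copy of $T$ independent of the path up to $T_-$. Monotonicity of $\Phi$ gives $\mathbb E[\Phi(T);T_-<T]\le\mathbb P(T_-<\ell)\,\mathbb E\Phi(T)$. By (3), for small $\ell$,

$$
\mathbb E[\Phi(T);\,T<T_-]\ge\tfrac12\,\mathbb E\Phi(T). \tag{11}
$$

*Step 6: searching for the fall.*

Consider the following plan, which never retires. After developing a product, it operates that product for one period if the payoff exceeds $\rho$. It then experiments in the gap immediately to the product's right if the payoff exceeds $-\varepsilon$, and in the gap immediately to its left otherwise. Its gain $\Gamma$ is nonnegative.

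For a node $v$ with right child $v'$, let $E_v$ be the event that:

(i) $T<T_-$ and $v\in\mathcal V(T)$;

(ii) $|X^0-\rho|<\varepsilon$ on $[T,x_{v'}]$, and $|X^0-X^0_{x_{v'}}|<\varepsilon$ on $[x_{v'},\ell]$;

(iii) $H$ has exactly one jump in $[0,\ell]$, and it lies in $(x_{v'},R_v)$.

These events are disjoint, because the intervals $(x_v,R_v)$ with $v\in\mathcal V(T)$ are disjoint.

On $E_v$ we have $-\varepsilon<X^0<4\varepsilon$ throughout $[0,\ell]$. Thus $X>-\varepsilon$ before the jump of $H$, and $X<-\varepsilon$ from the jump onward. In particular, $X_\ell<-\varepsilon$. The plan follows the nested gaps that contain the jump, so it develops $v$ and then $v'$.

Every ancestor of $v$ lies either at or before $T$, or after the jump. None of them is operated. Therefore $v'$, if it exceeds $\rho$, is operated by date $d_v+2$. Hence

$$
\Gamma\ge\delta^{d_v+2}\big(X^0_{x_{v'}}-\rho\big)^+\quad\text{on }E_v.
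$$

Condition on the tree and on $X^0$ up to $T$, and suppose (i) holds. By the Markov property, (3), and the independence of $H$, the conditional mean of $\Gamma\mathbf 1_{E_v}$ is at least

$$
\delta^{d_v+2}\,f(x_{v'}-T)\cdot\tfrac12\cdot\lambda e^{-\lambda\ell}(R_v-x_{v'}).
$$

Now $R_v-x_{v'}=(1-U_{v'})(R_v-x_v)$ and $x_{v'}-T\ge U_{v'}(R_v-T)$. By (8), the last display is at least

$$
\gamma\,U_{v'}(1-U_{v'})\,\delta^{d_v}(R_v-x_v)\,m(R_v-T).
$$

The draw $U_{v'}$ is independent of $(L_v,x_v,R_v)$ and of $X^0$, and $\mathbb E[U(1-U)]>0$. Summing over $v$ and applying (10) and (11), we obtain

$$
\mathbb E[\Gamma;\,X_\ell\le-\varepsilon]\ge\gamma\,\mathbb E\Phi(T).
$$

Let $B=(-\infty,-\varepsilon]$. Its probability is positive by the last display and at most $C\ell$ by (3). The first part of (7) therefore holds with $\kappa=\gamma\,\mathbb E\Phi(T)/\ell$. The second part is (9). □

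## Appendix C Distance

### C.1 Proof of Theorem 2

Since the protocol is scale-free, we may rescale distance so that $\sigma=1$. By (1), we may assume that $\nu((0,\infty))>0$. Let $\lambda$ be the total mass of $\nu$, and let $\mu$ be the drift of the Brownian part.

For a vector $z=(z_1,\dots,z_k)$ of jump sizes, write $\bar z=\sum_iz_i$ and $b=\max_i|z_i|$. Set $b=0$ when there are no jumps. Define

$$
\mathsf M_\ell=\sum_{k\ge1}\frac{\ell^k}{k!}\nu^{\otimes k},\qquad \Lambda_{\ell,w}(z)=\exp\frac{w\bar z-\bar z^2/2}{\ell},\qquad \Omega(\ell,w)=\int\Lambda_{\ell,w}\,d\mathsf M_\ell .
$$

Condition on $X_\ell=s$, and put $w=s-\mu\ell$. By Bayes' rule, there is no jump with probability $1/(1+\Omega)$, and the remaining mass is distributed as $\Lambda_{\ell,w}\,d\mathsf M_\ell/(1+\Omega)$. Thus $\Omega$ is the posterior odds of a jump. Given $z$,

$$
X_{u\ell}=us+\sqrt\ell\,\mathbb B(u)+\sum_iz_i\big(\mathbf 1\{\xi_i\le u\}-u\big), \tag{12}
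$$

where $\mathbb B$ is a standard Brownian bridge and the $\xi_i$ are uniform on $[0,1]$, all independent. This is the elementary case of the representation in Kallenberg [1973]. The function $\Omega$ is continuous and satisfies

$$
\Omega(\ell,w)\le e^{w^2/(2\ell)}\big(e^{\lambda\ell}-1\big). \tag{13}
$$

*Step 1: choosing the gap.*

We select an extremal scale, in the spirit of the Pólya-peak argument of classical analysis. Fix $z_0>0$ in the support of $\nu$. Then

$$
\Omega(t,z_0)\ge t\,\nu([z_0/2,3z_0/2])\,e^{3z_0^2/(8t)}\to\infty\quad\text{as }t\to0.
$$

For small $\ell_0$, the set

$$
\mathcal D=\{(t,a):\ 0<t\le\ell_0,\ a\ge0,\ \Omega(t,a\sqrt t)\ge1\}
$$

therefore contains $(\ell_0,z_0/\sqrt{\ell_0})$. By (13), a bound on $a$ keeps $t$ away from zero in $\mathcal D$. Hence $a$ attains its minimum over $\mathcal D$, at a point $(\ell,a)$. Put $w=a\sqrt\ell$, $s=w+\mu\ell$, and $\rho=s$.

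We have $w\le z_0$. By (13), $a\to\infty$ as $\ell_0\to0$, so $s\ge a\sqrt\ell/2>0$ for small $\ell_0$. Minimality and continuity give

$$
\Omega(\ell,w)=1,\qquad \Omega(\theta^2\ell,\theta w)\le1\quad\text{for }0<\theta\le1. \tag{14}
$$

The constants below do not depend on $\ell_0$.

*Step 2: the short gap is likely to contain a large jump.*

For scalar $z$, let $g(z)=(wz-z^2/2)/\ell=a^2/2-(w-z)^2/(2\ell)$. In the inequality of (14), keep only single jumps in $[\theta w(1-1/a),\theta w]$. This gives

$$
\ell\,e^{a^2/2}\,\nu\big([\theta w(1-1/a),\theta w]\big)\le2\theta^{-2}.
$$

With $\theta_i=(1-1/a)^i$, it follows that

$$
\ell\int_{(\theta_{i+1}w,\,\theta_iw]}e^{g}\,d\nu\le2\theta_i^{-2}\,e^{-a^2(1-\theta_i)^2/2}.
$$

We split the jumps $z\le\theta_7w$ into three groups.

- If $\theta_i\ge1/2$, then $a(1-\theta_i)\ge i/2$. These terms, for $i\ge7$, total at most $8\sum_{i\ge7}e^{-i^2/8}<0.03$.
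- At most $1+2a\ln a$ indices satisfy $a^{-2}\le\theta_i<1/2$. Each contributes at most $2a^4e^{-a^2/8}$.
- All remaining jumps, including the negative ones, satisfy $z\le w/a^2$, so that $g(z^+)\le1$.

Consequently, for small $\ell_0$,

$$
\ell\int_{z\le\theta_7w}e^{g(z^+)}\,\nu(dz)\le\tfrac14 .
$$

The function $z\mapsto g(\min\{z^+,w\})$ is nondecreasing and dominates $g$. On $[0,\infty)$ it is concave and vanishes at zero, so it is subadditive there. Hence $g(\bar z)\le\sum_ig(z_i^+)$ whenever every $z_i\le\theta_7w$. Such vectors contribute at most $e^{1/4}-1<1/2$ to $\Omega(\ell,w)=1$. Since $\theta_7w\ge w-7\sqrt\ell\ge s-8\sqrt\ell$,

$$
\mathbb P\big(b\ge s-8\sqrt\ell\ \text{ and there is a jump}\ \big|\ X_\ell=s\big)\ge\tfrac14. \tag{15}
$$

*Step 3: a lower bound for the short gap.*

Fix $z$ and $u\ge1/2$. The jump terms in (12) are independent and have mean zero. By Jensen's inequality, deleting all but one of largest absolute size cannot increase $\mathbb E(X_{u\ell}-s)^+$. Whatever the sign of the retained jump, its term is at least $(1-u)b$ with probability at least $1-u$. Thus

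$$
\mathbb E\big[(X_{u\ell}-s)^+\mid z,\,X_\ell=s\big]\ge(1-u)\,\mathbb E\big((1-u)(b-s)+\sqrt\ell\,\mathbb B(u)\big)^+ .
$$

Integrate over $u\ge1/2$ with respect to $F$. When $b\ge s-8\sqrt\ell$, the result is at least $\gamma\big(\sqrt\ell+(b-s)^+\big)$. Let $\beta=\mathbb E[(b-s)^+\mid X_\ell=s]$. The one-shot plan, (6), and (15) give

$$
K(\ell,0,s;s)\ge\gamma(\sqrt\ell+\beta). \tag{16}
$$

*Step 4: an upper bound for the long gap.*

Condition now on $X_{4\ell}=s$. If there is no jump, the law of the maximum of a Brownian bridge gives an expected excess over $s$ of

$$
\int_0^\infty e^{-2y(y+s)/(4\ell)}\,dy\le\frac{2\ell}{s}\le\frac{4\sqrt\ell}{a}.
$$

If there are $k\ge1$ jumps, (12) bounds the expected excess by $k(1+b)$ for small $\ell$.

Write $\Lambda=\Lambda_{\ell,w}$. The likelihood ratio for the long gap is

$$
\Lambda'=\Lambda_{4\ell,\,w-3\mu\ell}=\Lambda^{1/4}e^{-3\mu\bar z/4}.
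$$

If $\Lambda'>1$, then $|\bar z|<2|w-3\mu\ell|\le C$. Hence $\Lambda'\le1+C\Lambda^{1/4}$.

For every $q>0$ we have $\Lambda^{1/4}\le q^{-1/3}+q\Lambda$. Apply this with $q=\ell^{3/4}/(k4^k)$, and note that $d\mathsf M_{4\ell}=4^k\,d\mathsf M_\ell$. The configurations with jumps then contribute to the expected excess at most

$$
\int k4^k(1+b)\Lambda'\,d\mathsf M_\ell\le C\ell^{-1/4}\!\int(k4^k)^{4/3}(1+b)\,d\mathsf M_\ell+C\ell^{3/4}\!\int(1+b)\Lambda\,d\mathsf M_\ell .
$$

The first integral on the right is $O(\ell)$, because

$$
\int(1+b)\,d\nu^{\otimes k}\le\lambda^k+k\lambda^{k-1}\!\int|z|\,\nu(dz).
$$

The second is at most $1+s+2\beta$, because $\Omega(\ell,w)=1$. Since $s$ is bounded, (5) yields

$$
K(4\ell,0,s;s)\le C\Big(\frac{\sqrt\ell}{a}+\ell^{3/4}(1+\beta)\Big). \tag{17}
$$

*Step 5: conclusion.*

By (16) and (17),

$$
\frac{K(4\ell,0,s;s)}{K(\ell,0,s;s)}\le C\big(a^{-1}+\ell^{1/4}\big),
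$$

which tends to zero with $\ell_0$. The conditional expectations in (5) and (6) that produced this comparison are continuous in $s$, by (12) and dominated convergence. The strict inequality of the theorem therefore holds on an open set.

Finally, translate the payoffs so that $c+\rho$ lies strictly between the two break-even costs, and apply Lemma 1. □

### C.2 Proof of Corollary 1

Let $\bar\Delta$ be the mean of $G$. By date $n$ the frontier has advanced by at most the sum of $n$ steps. By (4) and Jensen's inequality, for every $d\ge0$,

$$
K^F(d)\le C\sum_n\delta^n\Big(\sqrt{n\bar\Delta}+n\bar\Delta\Big).
$$

Take $\rho$ from the reversal or from Theorem 2. In both cases $c+\rho>0$. For small $\bar\Delta$, Lemma 1 shows that every frontier with payoff at most $\rho$ has index below $\rho$. The new product also has index at most $\rho$. The decision to recombine is thus determined by comparing the gap with $\rho$.

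In a right reversal, the firm returns to its portfolio after the better discoveries and recombines after the worse ones. In Theorem 2, it recombines after a step of length $\ell$, but not after a step of length $4\ell$ with the same payoffs. □

## References

Steven Callander. Searching and learning by trial and error. *American Economic Review*, 101(6):2277–2308, 2011.

Bradley Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36(1):272–279, 1965.

Umberto Garfagnini and Bruno Strulovici. Social experimentation with interdependent and expanding technologies. *Review of Economic Studies*, 83(4):1579–1613, 2016.

Dario Gori and Kourosh Khounsari. The boundary of indexability in locally correlated search. Working paper, September 2026.

Boyan Jovanovic and Rafael Rob. Long waves and short waves: Growth through intensive and extensive search. *Econometrica*, 58(6):1391–1409, 1990.

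Olav Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27:23–36, 1973.

Samuel Karlin and James McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9(4):1141–1164, 1959.

Haya Kaspi and Avi Mandelbaum. Lévy bandits: Multi-armed bandits driven by Lévy processes. *Annals of Applied Probability*, 5(2):541–565, 1995.

Paul R. Milgrom. Good news and bad news: Representation theorems and applications. *Bell Journal of Economics*, 12(2):380–391, 1981.

Kei Noba, José Luis Pérez, Kazutoshi Yamazaki, and Qingyuan Zhang. Continuous-time multi-armed bandits under random intervention times. arXiv:2603.03661, 2026.

Anthony O'Hagan. On outlier rejection phenomena in Bayes inference. *Journal of the Royal Statistical Society, Series B*, 41(3):358–367, 1979.

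Ken-iti Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

Can Urgun and Leeat Yariv. Contiguous search: Exploration and ambition on uncharted terrain. *Journal of Political Economy*, 133(2):522–567, 2025.

Yu Fu Wong. Forward-looking experimentation of correlated alternatives. *Theoretical Economics*, 20(3):883–909, 2025.
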